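# Rethinking the Zeroth-Order Expectation Theorem for Quantization: An Antiderivative Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a quantized network requires a substitute for the derivative of rounding. The main theorem of the ZOE-Grad framework of Wang et al. identifies one such substitute, the expected two-point zeroth-order estimator, with the derivative of a smoothed step function. The existing proof evaluates both sides boundary by boundary and compares the results. We give a proof that evaluates neither side. The smoothed function is itself the expected two-point estimator of an antiderivative of rounding, so the theorem follows from one exchange of integrals and one differentiation. The same exchange shows that the smoothing kernel has mass one. We also locate the points where the derivative in the original statement must be read from the right. Finally, we recover the normalization, converse and convergence results of the framework.

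## 1 Introduction

Quantization lowers the cost of running large language models by rounding their weights to a grid. Rounding is piecewise constant, so gradient-based training needs a surrogate for its derivative. Common choices are the straight-through estimator (STE) [4] and the hyperbolic tangent gradient estimator (HTGE) [11].

Wang et al. [12] organize these choices in a framework called ZOE-Grad. Its main result, their Theorem 4.1, says that the expected two-point estimator of rounding under a density $\lambda$ is the derivative of a step function smoothed by a second density $\tilde\lambda$. Their proof follows the treatment of a single step by Mukhoty et al. [9]. It computes the expectation as a sum of tail integrals, computes the derivative as another sum, and matches the terms. A third computation is needed to verify that $\tilde\lambda$ is a probability density. Are all three necessary?

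We show that the third is enough, provided that it is carried out with an arbitrary function in place of the constant $1$. Differentiating the result gives the theorem.

Our contributions are the following:

- We prove the main theorem of [12] under its original hypotheses, for any number of nearby boundaries. The only tools are Fubini's theorem and bounded convergence.
- We determine exactly where its two-sided derivative exists, and extend the identity to clamped and nonuniform quantizers.
- We derive the converse and convergence theorems of [12]. The rounding error in the convergence analysis becomes a tail probability, which removes the original case analysis.

## 2 Related Work

### 2.1 Surrogate Gradients

The closest works are [9] and [12]. Mukhoty et al. [9] relate perturbation densities and surrogate gradients in both directions for the Heaviside function, using the same kernel $\tilde\lambda$. Wang et al. [12] carry this correspondence over to rounding and add convergence guarantees. Theorems 4.1, 4.4, 5.1 and 5.3 and Proposition 4.2 below are their results and keep their numbers. Agustsson and Theis [1] obtain a straight-through gradient by averaging over uniform noise. The descent argument for biased gradients that we use in Theorem 5.3 appears in Ajalloeian and Stich [2].

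### 2.2 Smoothing Identities

Our ingredients are classical. The derivative of a moving average is a central difference. This fact underlies Steklov smoothing [5] and is the one-dimensional case of Lemma 1 of Flaxman et al. [6]. Nesterov and Spokoiny [10] treat Gaussian smoothing, and Akhavan et al. [3] use a random radius for continuously differentiable functions. Viewing a unimodal kernel as a mixture of uniform kernels goes back to Khinchine [8].

The density $\tilde\lambda$ is the zero-bias transform of $\lambda$ introduced by Goldstein and Reinert [7], and Eq. (3) below is their defining identity for a symmetric law. We prove that identity directly. Our contribution is to apply it to an antiderivative of rounding, which makes the explicit evaluations in [9, 12] unnecessary. No result of these papers is assumed.

## 3 Preliminary

### 3.1 Problem Formulation

Let $r(v)=\lfloor v+\frac12\rfloor$ be the rounding function. For fixed weights $\mathbf W$, scales $\mathbf s$ and a loss $L$, the quantized objective is

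$$\mathcal L(\mathbf s)=L\big(\mathbf s\odot\operatorname{clamp}(r(\mathbf u(\mathbf s)))\big),\qquad u_j(\mathbf s)=W_j/s_j,$$

where clamp projects each coordinate onto $[-2^{N-1},2^{N-1}-1]$. If $s_j=0$, the value of $u_j$ does not affect the objective, and we set it to $0$.

### 3.2 Zeroth-Order Optimization

For $\delta>0$, the two-point estimator of a function $f$ is

$$G_f^2(u;z,\delta)=\frac{f(u+\delta z)-f(u-\delta z)}{2\delta}\,z. \tag{1}$$

It is even in $z$. We keep the standing assumptions of [12, Sections 3.2 and 4.1], so $z$ has an even probability density $\lambda$ that vanishes outside $[-C,C]$. All moments are then finite. Put

$$c=\mathbb E[z^2]=2\int_0^Cz^2\lambda(z)\,dz>0,\qquad \tilde\lambda(x)=\frac1c\int_{|x|}^Cz\lambda(z)\,dz\quad(|x|\le C), \tag{2}$$

and $\tilde\lambda(x)=0$ for $|x|>C$.

### 3.3 Boundary Points

The function $r$ is right-continuous, with unit jumps on $\mathcal B=\{b_k=k+\frac12:k\in\mathbb Z\}$. We write $\mathcal K_u=\{k:|u-b_k|<\delta C\}$ and $h=\mathbf 1_{[0,\infty)}$. Other conventions for $r$ and $h$ at their jumps give the same expectations under $\lambda$ and $\tilde\lambda$.

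## 4 The Proposed Proof

### 4.1 Zeroth-Order Expectation of an Antiderivative

Let $f$ be a step function, meaning that it is piecewise constant with finitely many pieces in each bounded interval. Let $F(v)=\int_0^vf$. A central difference of $F$ is an integral of $f$ over a window, and averaging over the window's width gives

$$c\int f(u+\delta x)\tilde\lambda(x)\,dx=\mathbb E_{z\sim\lambda}\big[G_F^2(u;z,\delta)\big]. \tag{3}$$

Differentiating in $u$ replaces $F$ by $f$ on the right. Appendix A.1 justifies both steps and contains the entire proof of the main theorem.

### 4.2 Connection to Surrogate Gradients

**Theorem 4.1.** *The function $\tilde\lambda$ is a probability density. Let*

$$S(u)=\mathbb E_{x\sim\tilde\lambda}\Big[c\sum_{k\in\mathcal K_u}h(u-b_k+\delta x)\Big].$$

*For every $u\notin\mathcal B+\delta C$,*

$$\mathbb E_{z\sim\lambda}\big[G_r^2(u;z,\delta)\big]=\frac{d}{du}S(u). \tag{4}$$

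*At each $u\in\mathcal B+\delta C$, the function $S$ jumps by $-c$, and Eq. (4) holds for the right derivative.*

The last sentence is absent from [12], where $\mathcal K_u$ is held fixed during differentiation. The jumps occur when a boundary leaves $\mathcal K_u$. No two-sided derivative exists at those points, so the qualification cannot be removed.

**Proposition 4.2 (Normalization).** *Let $g_\delta(u)=\frac1c\mathbb E_{z\sim\lambda}[G_r^2(u;z,\delta)]$ and $\hat r(u)=\int_0^ug_\delta$. Then*

$$\hat r(u)=\mathbb E_{x\sim\tilde\lambda}[r(u+\delta x)], \tag{5}$$

*and $g_\delta$ integrates to $1$ over every interval of length one.*

Eq. (5) describes the smoothed rounding function of [12] as the average of rounding under additive noise. The argument also applies to other quantizers.

**Corollary 4.3.** *For every step function $f$, including clamped and nonuniform quantizers, and every $u$,*

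$$\mathbb E_{z\sim\lambda}\big[G_f^2(u;z,\delta)\big]=\frac{d}{du}\,\mathbb E_{x\sim\tilde\lambda}[c\,f(u+\delta x)].$$

We now turn to the converse, which starts from a prescribed surrogate.

**Theorem 4.4.** *Let $\psi:[0,\infty)\to\mathbb R$ be continuously differentiable and non-increasing, with $\psi(\delta C)=0$. Suppose that $a=-2\delta^2\int_0^Cz^{-1}\psi'(\delta z)\,dz$ is finite and nonzero. Set*

$$\lambda(z)=-\frac{\delta^2\psi'(\delta|z|)}{a|z|}\quad(0<|z|\le C),$$

*and $\lambda(z)=0$ elsewhere. Then $\lambda$ is an even probability density, and for every $u$,*

$$a\,\mathbb E_{z\sim\lambda}\big[G_r^2(u;z,\delta)\big]=\sum_{k\in\mathcal K_u}\psi(|u-b_k|).$$

The constant $a$ is denoted by $c$ in [12]. We have also written out the even extension of $\lambda$ to negative $z$. The proof is in Appendix B.

*Remark 4.5.* STE corresponds to a single window. For $z=\pm1$ and $\delta=\frac12$, Eq. (1) gives $G_r^2=r(u+\frac12)-r(u-\frac12)=1$, as in [12, Corollary 4.6]. This is the derivative of the moving average $\int_{u-1/2}^{u+1/2}r=u$.

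## 5 Convergence Analysis

Let $\mathcal L'$ be the objective obtained from $\mathcal L$ by replacing $r$ with $\hat r$. Following [12], we allow two choices of $\hat r$, each with an error function $\Psi$ on $[0,\frac12]$.

- **ZOE-Grad.** Assume $2\delta C\le1$, take $\hat r$ from Proposition 4.2, and set $\Psi(d)=\frac12-\int_b^{b+d}g_\delta$ for any $b\in\mathcal B$.
- **HTGE.** For $t>0$, take $\hat r(u)=b+\frac12\tanh(t(u-b))$, where $b$ is the boundary nearest to $u$, and $\hat r(u)=u$ at integers. Set $\Psi(d)=\frac12-\frac12\tanh(td)$.

Define $\gamma(\mathbf s)=\min_j\operatorname{dist}(u_j(\mathbf s),\mathcal B)$ and $\Delta(\mathbf s)=G_L\|\mathbf s\|_\infty\Psi(\gamma(\mathbf s))$. The assumptions and constants are those of [12] and are listed in Appendix C.1.

**Theorem 5.1.** *Under Assumption (a), $|\mathcal L(\mathbf s)-\mathcal L'(\mathbf s)|\le\Delta(\mathbf s)$ for every $\mathbf s$.*

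*Remark 5.2.* For ZOE-Grad, the proof shows that $\Psi(d)=\mathbb P_{x\sim\tilde\lambda}(\delta x>d)$. This is the probability that the noise carries a weight across its nearest boundary.

**Theorem 5.3.** *Under Assumptions (a)–(c), fix $\mathbf s_0$ and let $\mathbf s_{k+1}=\mathbf s_k-\eta\hat{\mathbf g}_k$ with $0<\eta\le1/M$. Then*

$$\mathbb E[\mathcal L(\mathbf s_K)-\mathcal L^\star]\le(1-\eta\mu)^K\big(\mathcal L'(\mathbf s_0)-\mathcal L'^\star\big)+\frac{B^2+M\eta\sigma}{2\mu}+\mathbb E[\Delta(\mathbf s_K)]+\Delta(\mathbf s^\star).$$

## 6 Comparison of Proofs

Table 1 lists the steps in the two proofs of Theorem 4.1, including the preparatory identities on which each depends.

*Table 1: Steps needed for the main theorem.*

| Task | Proof in [12] | Present proof |
|---|---|---|
| Mass of $\tilde\lambda$ | Not verified; needs another integration | Eq. (3) with $f=1$ |
| Evaluating the expectation | Crossing count, sign split, indicator expansion and tail integrals (their Eqs. 5–12) | Not needed |
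| Evaluating $S$ | A second sum of tail integrals (their Eq. 34) | Not needed |
| Identifying the two sides | Termwise differentiation and matching (their Eqs. 35–37) | Differentiating Eq. (3) |
| Dependence of $\mathcal K_u$ on $u$ | Not treated | Eq. (7) |

The argument of [9] has only one boundary, but it also evaluates the expectation explicitly and treats the mass of the kernel in a separate lemma. In our proof, the positions and heights of the jumps enter only in the last step, which unwinds the definition of $S$.

## 7 Conclusion

Smoothing a quantizer by $c\tilde\lambda$ is the same as applying the expected two-point estimator to its antiderivative. The main theorem of ZOE-Grad is the derivative of this identity. The normalization, converse and error bound follow from the same representation.

## A From Perturbation Distributions to Surrogate Gradients

### A.1 Proof of Theorem 4.1

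*Proof.* For a step function $f$ with $F(v)=\int_0^vf$, Fubini's theorem on the triangle $|x|<z<C$ gives

$$R_f(u):=c\int_{-C}^Cf(u+\delta x)\tilde\lambda(x)\,dx=\int_0^C\lambda(z)\underbrace{z\int_{-z}^zf(u+\delta x)\,dx}_{=\,2G_F^2(u;z,\delta)}\,dz=\mathbb E_{z\sim\lambda}\big[G_F^2(u;z,\delta)\big].$$

The last equality holds because $\lambda$ and $G_F^2$ are even in $z$. This proves Eq. (3). For $f=1$ it reads $c\int\tilde\lambda=\mathbb E[z^2]=c$, so the nonnegative function $\tilde\lambda$ is a probability density.

The function $F$ is locally Lipschitz, and $F'=f$ at both points $u\pm\delta z$ for all but finitely many $z\in[-C,C]$. Bounded convergence therefore lets us differentiate under the expectation:

$$R_f'(u)=\mathbb E_{z\sim\lambda}\big[G_f^2(u;z,\delta)\big]\qquad\text{for every }u. \tag{6}$$

For $|x|<C$, the sum defining $S$ counts the jumps of $r$ in $(u-\delta C,\,u+\delta x]$, so it equals $r(u+\delta x)-r(u-\delta C)$. Hence

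$$S(u)=R_r(u)-c\,r(u-\delta C). \tag{7}$$

The subtracted term is a right-continuous step function that jumps by $c$ exactly on $\mathcal B+\delta C$. Eq. (6) with $f=r$ now gives the theorem. □

### A.2 Proofs of Proposition 4.2 and Corollary 4.3

*Proof.* By Eq. (3), $R_r$ is locally Lipschitz, so it is the integral of its derivative $c\,g_\delta$. Moreover $R_r(0)=0$, because $\tilde\lambda$ is even and $r$ is odd off $\mathcal B$. Thus $\hat r=R_r/c$, which is Eq. (5). Since $r(v+1)=r(v)+1$, it follows that $\hat r(u+1)-\hat r(u)=1$.

Corollary 4.3 is Eq. (6). □

## B From Surrogate Gradients to Perturbation Distributions

### B.1 Proof of Theorem 4.4

*Proof.* The function $\lambda$ is even and nonnegative, and it has mass one by the choice of $a$. Let $p(y)=\psi(|y|)\mathbf 1_{\{|y|<\delta C\}}$, which is continuous because $\psi(\delta C)=0$. Eq. (2) gives $ac\,\tilde\lambda(x)=\delta\,p(\delta x)$, and hence $aR_r(u)=\int r(u+y)p(y)\,dy$.

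For $0<\varepsilon<1$, the function $v\mapsto r(v+\varepsilon)-r(v)$ is the indicator of $\bigcup_k[b_k-\varepsilon,b_k)$. Therefore

$$a\,\frac{R_r(u+\varepsilon)-R_r(u)}{\varepsilon}=\sum_k\frac1\varepsilon\int_{b_k-\varepsilon}^{b_k}p(v-u)\,dv.$$

Only the finitely many $k$ with $|b_k-u|<\delta C+1$ contribute. As $\varepsilon\downarrow0$, the right side tends to $\sum_{k\in\mathcal K_u}\psi(|u-b_k|)$. By Eq. (6), the left side tends to $a\,\mathbb E_{z\sim\lambda}[G_r^2(u;z,\delta)]$. □

## C Proofs of the Convergence Analysis

### C.1 Assumptions

**(a)** The loss satisfies $|L(\mathbf W_1)-L(\mathbf W_2)|\le G_L\|\mathbf W_1-\mathbf W_2\|_\infty$ for all $\mathbf W_1,\mathbf W_2$.

**(b)** The objective $\mathcal L$ attains its minimum $\mathcal L^\star$ at $\mathbf s^\star$. The objective $\mathcal L'$ has a finite infimum $\mathcal L'^\star$ and an $M$-Lipschitz gradient. It satisfies $\|\nabla\mathcal L'\|^2\ge2\mu(\mathcal L'-\mathcal L'^\star)$ for some $\mu>0$.

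**(c)** Let $\mathcal F_k$ be the history before step $k$, and let $\mathbf m_k=\mathbb E[\hat{\mathbf g}_k\mid\mathcal F_k]$. Then $\|\mathbf m_k-\nabla\mathcal L'(\mathbf s_k)\|\le B$ and $\mathbb E[\|\hat{\mathbf g}_k-\mathbf m_k\|^2\mid\mathcal F_k]\le\sigma$.

### C.2 Proof of Theorem 5.1

*Proof.* Write $u=b\pm d$ with $b\in\mathcal B$ and $d=\operatorname{dist}(u,\mathcal B)\le\frac12$. For ZOE-Grad, $|\delta x|<\frac12$ almost surely, so $r(u+\delta x)=b+\frac12\operatorname{sign}(\pm d+\delta x)$ almost surely. Eq. (5) and the symmetry of $x$ give

$$\hat r(b\pm d)=b\pm\big(\tfrac12-\mathbb P(\delta x>d)\big).$$

In particular $\hat r(b)=b$, and

$$|\hat r(u)-r(u)|=\mathbb P(\delta x>d)=\tfrac12-\big(\hat r(b+d)-\hat r(b)\big)=\Psi(d).$$

For HTGE, $|\hat r(u)-r(u)|\le\Psi(d)$ follows directly from the definitions.

In both cases $\Psi$ is non-increasing. Since clamp is 1-Lipschitz, the arguments of $L$ in $\mathcal L(\mathbf s)$ and $\mathcal L'(\mathbf s)$ differ by at most $\|\mathbf s\|_\infty\Psi(\gamma(\mathbf s))$ in each coordinate. Assumption (a) finishes the proof. □

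### C.3 Proof of Theorem 5.3

*Proof.* Put $D_k=\mathcal L'(\mathbf s_k)-\mathcal L'^\star$, $\mathbf p_k=\nabla\mathcal L'(\mathbf s_k)$ and $A=(B^2+M\eta\sigma)/(2\mu)$. Theorem 5.1 at $\mathbf s_K$ and $\mathbf s^\star$, together with $\mathcal L'(\mathbf s^\star)\ge\mathcal L'^\star$, gives

$$\mathcal L(\mathbf s_K)-\mathcal L^\star\le D_K+\Delta(\mathbf s_K)+\Delta(\mathbf s^\star).$$

It remains to show that $\mathbb E[D_K]\le(1-\eta\mu)^KD_0+A$. This is trivial if $\mathcal L'$ is constant. Otherwise, a gradient step with stepsize $1/M$ shows that $\|\nabla\mathcal L'\|^2\le2M(\mathcal L'-\mathcal L'^\star)$, so $\mu\le M$ and $\eta\mu\le1$. Using Assumptions (b) and (c) and $M\eta\le1$,

$$\begin{aligned}
\mathbb E[D_{k+1}\mid\mathcal F_k]
&\le D_k-\eta\langle\mathbf p_k,\mathbf m_k\rangle+\tfrac{M\eta^2}{2}\big(\|\mathbf m_k\|^2+\sigma\big)\\
&\le D_k+\tfrac\eta2\big(\|\mathbf m_k-\mathbf p_k\|^2-\|\mathbf p_k\|^2\big)+\tfrac{M\eta^2}{2}\sigma\\
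&\le(1-\eta\mu)D_k+\eta\mu A.
\end{aligned}$$

Taking expectations and inducting on $k$ gives the required bound. □

## D Limitations

The original proof of Theorem 4.1 is already elementary. Our gain is the removal of the computations listed in Table 1, measured against [9, 12], which are the only proofs of this correspondence that we know. Closed forms for particular surrogates still require evaluating an integral. The converse and the descent argument are included for completeness, and we do not claim that those two proofs are simpler than the known ones.
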